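# Optimal Gap-Dependent Regret for Contextual Bandits with Any Observable Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with a finite function class $\mathcal F$ and graph feedback. The best known gap-dependent regret bound, due to Gong and Zhang, multiplies a disagreement coefficient, the independence number and the inverse of the smallest gap. We replace this product by the value of a covering program that depends on the whole graph and on every gap. One algorithm attains the new bound without knowing the gaps or the horizon. For every observable graph, gap vector and disagreement level, a lower bound for large classes matches it up to a universal constant. This settles both problems left open by Gong and Zhang: arm-specific gaps and weakly observable graphs. The result is new even for bandit feedback, where it shows that the usual sum of inverse gaps is unattainable. A variant based on offline least squares loses only logarithmic factors.

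## 1 Introduction

A learner that acts repeatedly often has two kinds of side information. A context, seen before acting, determines which action is best. A feedback graph specifies which rewards each action reveals. Worst-case regret with both kinds of information is well studied [20]. Much less is known about instances whose best action is clearly separated from the others.

For strongly observable graphs and a uniform gap $\Delta_{\min}$, Gong and Zhang [10, Theorem 3.1] give the regret bound

$$
O\left(\min_{\epsilon>0}\max\left\{\epsilon\Delta_{\min}T,\ \frac{\theta(\epsilon)\,\mathbb E[\alpha(G)]\,\log(|\mathcal F|T^2/\delta)\log T}{\Delta_{\min}}\right\}\right).\tag{1}
$$

Here $\theta$ is the policy disagreement coefficient and $\alpha$ is the independence number. This bound treats every arm as though it had the smallest gap, and it ignores how cheaply an arm can be observed. They ask for bounds with arm-specific gaps and for bounds on weakly observable graphs.

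We answer both questions with a single quantity. Let arm $1$ be best, let $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$ be the gaps, and put $m_a=\max\{\Delta_a,\Delta_2\}$. Write $b\to a$ if playing $b$ reveals $a$. Define

$$
\Gamma_\lambda(G,\Delta,\Theta)=\min_{w\ge0}\left\{\sum_b w_b(\lambda+\Theta\Delta_b):\ \sum_{b\to a}w_b\ge\frac1{m_a^2}+\frac1{\lambda m_a}\ \ \forall a\right\},\qquad \Gamma=\inf_{0<\lambda\le1}\Gamma_\lambda.\tag{2}
$$

The parameter $\Theta$ is an integrated disagreement coefficient, which is $O(\theta\log T)$. Our contributions are the following.

1. We give an algorithm whose regret is governed by $\Gamma\log(|\mathcal F|/\delta)$, in a form that lets gaps and graphs vary with the context (Theorem 3.1). The analysis recovers (1) on undirected graphs, and the improvement can be polynomial in $K$ and in $\theta$.

2. We prove a matching lower bound $\Omega(\Gamma\log|\mathcal F|)$ for every observable graph and gap vector (Theorem 3.2). With bandit feedback,
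$$
\Gamma\asymp\Theta\sum_{a\ge2}\frac1{\Delta_a}+\sqrt{\Theta K\sum_{a\ge2}\frac1{\Delta_a^2}}.
$$
The second term can dominate, and it has no counterpart in multi-armed bandits.

3. We attain the same upper bound, up to logarithmic factors, with the offline least squares oracle and candidate action sets used in [10] (Theorem 3.3).

### 1.1 Related Work

Disagreement-based analyses of regression algorithms for contextual bandits were developed in [7, 9]. Foster, Rakhlin, Simchi-Levi and Xu [9] prove the bandit version of (1) and show that it is nearly optimal as a function of $\theta$, $K$ and $\Delta_{\min}$. An improvement therefore needs finer parameters. From these papers and [10] we take the rule of exploring only where plausible functions disagree.

Without contexts, the covering program with demands $1/\Delta_a^2$ determines the asymptotic regret under graph feedback [4, 19]. Marinov, Mohri and Zimmert [14] show that it does not determine the finite-time regret, and give bounds through related programs. Sums of inverse gaps over independent sets appear in [6]. Program (2) extends the asymptotic program by a price on time and a second demand of order $1/\Delta_a$. Wagenmaker and Foster [17] obtain the optimal coefficient of $\log T$ for general model classes, with additive terms governed by a separate complexity measure.

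Worst-case regret under graph feedback is studied in [2, 5, 12], and with contexts in [18, 20]. Qin and Zhang [15] give a general worst-case reduction to offline regression. We know of no earlier improvement of (1).

Our first sampling program is a graph version of inverse gap weighting [1, 8, 16], close to the programs in [10, 15, 20]. Tuning its parameter from accumulated program values follows [20]. Our second parameter is adjusted by a rule resembling budget pacing in auctions [3]. Linear programming duality is used for graph lower bounds in [5].

## 2 Problem Formulation

There are $K\ge2$ arms. The triples $(x_t,G_t,y_t)$ of context, directed graph and reward vector are i.i.d., with $y_t\in[0,1]^K$. The learner sees $(x_t,G_t)$, plays $a_t$, and observes $y_{t,a}$ whenever $a_t\to a$ in $G_t$. As in [10], the rewards of different arms are independent given $(x_t,G_t)$. The graph may depend on the context unless we say otherwise.

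**Assumption 2.1 (realizability).** A known finite class $\mathcal F$ of $[0,1]$-valued functions contains $f^*$ with $\mathbb E[y_{t,a}\mid x_t,G_t]=f^*(x_t,a)$.

Let $\pi_f(x)=\arg\max_a f(x,a)$, with ties broken in a fixed order, and let $\pi^*=\pi_{f^*}$. The regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(f^*(x_t,\pi^*(x_t))-f^*(x_t,a_t)\big).
$$

**Assumption 2.2 (observability).** Every arm has an in-neighbor in every $G_t$.

**Definition 2.1 (graph parameters).** An arm is strongly observable if it has a self-loop or is revealed by all other arms. A graph is strongly observable if all its arms are. Let $d(G)$ be the least number of arms that together reveal all arms that are not strongly observable. Let $\beta(G)$ be the largest size of a set that induces an acyclic subgraph, ignoring loops. For undirected graphs, acyclic sets are exactly the independent sets, so $\beta=\alpha$.

For $w\in\mathbb R_+^K$, write $|w|=\sum_bw_b$ and $q_w(a)=\sum_{b\to a}w_b$.

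**Definition 2.2 (gaps and margins).** For $g\in[0,1]^K$, the gap and margin of arm $a$ are
$$
\Delta_a(g)=\max_bg_b-g_a,\qquad m_a(g)=\Big|g_a-\max_{b\ne a}g_b\Big|.
$$
We write $\Delta_a(x)$ and $m_a(x)$ when $g=f^*(x,\cdot)$. The instance has uniform gap $\Delta_{\min}$ if all these margins are at least $\Delta_{\min}$.

**Definition 2.3 (disagreement).** Let $\mathrm{dist}(f)=\mathbb P(\pi_f(x)\ne\pi^*(x))$ and
$$
\rho(x)=\min\{\mathrm{dist}(f):f\in\mathcal F,\ \pi_f(x)\ne\pi^*(x)\},
$$
with $\min\emptyset=\infty$. Set
$$
\theta(\epsilon)=1\vee\sup_{r\ge\epsilon}\frac{\mathbb P(\rho\le r)}r,\qquad \Theta(\epsilon)=1\vee\mathbb E\left[\frac1{\rho(x)\vee\epsilon}\right].
$$

The first quantity is the coefficient of [9, 10], rounded up to $1$. The second is a total sensitivity in the sense of [13]. Markov's inequality and integration of the tail give
$$
\theta(\epsilon)\le\Theta(\epsilon)\le\theta(\epsilon)\ln(e/\epsilon)\qquad(0<\epsilon\le1).\tag{3}
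$$
Also $\Theta(0)\le|\mathcal F|$, because $1/\rho(x)\le\sum_f\mathbf 1\{\pi_f(x)\ne\pi^*(x)\}/\mathrm{dist}(f)$.

**Definition 2.4 (allocation cost).** An allocation at price $\lambda\in(0,1]$ is a measurable map $(x,G)\mapsto w\in\mathbb R_+^K$ such that, almost surely,
$$
q_w(a)\ge\psi_\lambda(m_a(x))\quad\text{for all }a,\qquad\text{where }\psi_\lambda(m)=\frac1{m^2}+\frac1{\lambda m}.
$$
Taking the infimum over these allocations, let
$$
\mathcal C(\epsilon,\lambda)=\inf_w\left\{\lambda\operatorname{ess\,sup}|w|+\mathbb E\left[\frac{\langle w,\Delta(x)\rangle}{\rho(x)\vee\epsilon}\right]\right\}.
$$

Solving (2) at each $(x,G)$ shows that $\mathcal C(\epsilon,\lambda)\le2\operatorname{ess\,sup}\Gamma_\lambda(G,\Delta(x),\Theta(\epsilon))$.

Throughout, $T\ge2$, $L=\ln(5|\mathcal F|/\delta)$, and $O(\cdot)$ hides only universal constants.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

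The algorithm runs in epochs and maintains two parameters, $\gamma$ and $\lambda$.

> **Algorithm 1.** Input: $\delta\in(0,1)$. Start with $\gamma=\lambda=1$ and $\mathcal F_1=\mathcal F$. In round $t$:
>
> 1. Observe $(x_t,G_t)$.
> 2. If the candidate set $\{\pi_f(x_t):f\in\mathcal F_t\}$ is a single arm, let $p_t$ be the point mass on it and set $u_t=v_t=0$.
> 3. Otherwise the round is an *exploration round*. Set $(p_t,u_t,v_t)=\mathrm{Design}(\hat f_t(x_t,\cdot),G_t,\gamma,\lambda)$.
> 4. Play $a_t\sim p_t$, and compute $\hat f_{t+1}$ and $\mathcal F_{t+1}$.
> 5. Set $\lambda\leftarrow\min\{1,\lambda e^{u_t-v_t/2}\}$.
> 6. If the sum of the $u_s$ in this epoch has reached $1000\gamma L$, start a new epoch with $\gamma$ doubled and $\lambda=1$.

**Adapting to the function class.** Let $\mathcal L_t(f)=\sum_{s\le t}\sum_{a:\,a_s\to a}(f(x_s,a)-y_{s,a})^2$. The estimate $\hat f_t$ is the mean of the distribution $\mu_t(f)\propto e^{-\mathcal L_{t-1}(f)}$ on $\mathcal F$. The confidence sets are
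$$
\mathcal F_{t+1}=\Big\{f\in\mathcal F_t:\ \mathcal L_t(f)\le\min_{f'\in\mathcal F}\mathcal L_t(f')+L\Big\}.\tag{4}
$$

**Adapting to the graph.** The subroutine $\mathrm{Design}(g,G,\gamma,\lambda)$ solves two programs over distributions $p$ on the arms. The first controls the regret of the current round:
$$
U_\gamma(g,G)=\min_{p,\ \xi\ge0}\Big\{\langle p,\Delta(g)\rangle+\xi:\ \gamma\,q_p(a)\,(m_a(g)+\xi)\ge1\ \ \forall a\Big\}.
$$
Let $(p^1,\xi)$ be a minimizer.

The second gathers evidence against wrong policies. Put
$$
P(\zeta)=\Big\{p:\ \langle p,\Delta(g)\rangle\le\lambda,\quad \gamma\,q_p(a)\,(m_a(g)+\zeta)^2\ge\lambda\ \ \forall a\Big\}.
$$
Take the least $\zeta\ge0$ with $P(\zeta)\neq\emptyset$, and let $p^2$ minimize $\langle p,\Delta(g)\rangle$ over this set. Define
$$
V_{\gamma,\lambda}(g,G)=\begin{cases}\langle p^2,\Delta(g)\rangle&\text{if }\zeta=0,\\ \lambda&\text{if }\zeta>0.\end{cases}
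$$
All these minima exist by observability and compactness. The subroutine returns
$$
p=\tfrac12(p^1+p^2),\qquad u=\min\{1,U_\gamma(g,G)\},\qquad v=V_{\gamma,\lambda}(g,G).
$$
Note that $\langle p^2,\Delta(g)\rangle\le v\le\lambda$.

**Adapting to the gaps.** A larger $\lambda$ removes wrong policies sooner, so the cost $u$ is paid in fewer rounds. It also raises the cost $v$. Step 5 balances the two costs without estimating the context distribution.

### 3.2 Regret analysis

The first lemma compares the programs at the estimated rewards with the programs at the true rewards. Every discrepancy is charged to an estimation error that the chosen design can detect.

**Lemma 3.1.** Let $g,g^*,g'\in[0,1]^K$, $\lambda\in(0,1]$ and $(p,u,v)=\mathrm{Design}(g,G,\gamma,\lambda)$. Put $\|h\|^2=\gamma\max_aq_p(a)h_a^2$ and $E=\|g-g^*\|^2$.

- (a) $\langle p,\Delta(g^*)\rangle\le u+v+10E$.
- (b) If $g'$ and $g^*$ have different best arms after tie-breaking, then $\lambda\le v+64E+64\|g'-g^*\|^2$.
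- (c) If $\lambda\le1/(4\gamma)$, then $v\le u$.
- (d) If $\gamma\ge4\gamma_*$, then $u\le4U_{\gamma_*}(g^*,G)+50E$.
- (e) If $\gamma\ge4\gamma_*$ and $\lambda\le\lambda_*\le1$, then $v\le u+4(\lambda/\lambda_*)V_{\gamma_*,\lambda_*}(g^*,G)+128E$.

It follows that the algorithm competes with every fixed choice of its parameters.

**Proposition 3.1.** Let $\gamma_*\ge1$ and $\lambda_*\in(0,1]$, and put
$$
\phi(x,G)=\min\{1,U_{\gamma_*}(f^*(x,\cdot),G)\}+V_{\gamma_*,\lambda_*}(f^*(x,\cdot),G).
$$
Suppose that
$$
\mathbb E\left[\phi(x,G)\min\left\{\frac T{\gamma_*L},\frac1{\lambda_*\rho(x)}\right\}\right]\le10^{-5}.\tag{5}
$$
Then Algorithm 1 has $\mathrm{Reg}(T)\le10^5\gamma_*L$ with probability at least $1-\delta$.

**Theorem 3.1 (gap-dependent upper bound).** Under Assumptions 2.1 and 2.2, for every $T$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Reg}(T)=O\left(\inf_{\epsilon\in[0,1],\ \lambda\in(0,1]}\big\{\lambda\epsilon T+L\,\mathcal C(\epsilon,\lambda)\big\}\right).
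$$

Each bound in the following corollaries holds for Algorithm 1 with probability at least $1-\delta$, for any $\epsilon\in(0,1]$.

**Corollary 3.1 (earlier bounds).** Suppose $G$ is strongly observable and independent of $x$. Then $\mathrm{Reg}(T)=O(\sqrt{\mathbb E[\beta(G)]TL})$. With a uniform gap,
$$
\mathrm{Reg}(T)=O\left(\epsilon\Delta_{\min}T+\frac{\Theta(\epsilon)\,\mathbb E[\beta(G)]\,L}{\Delta_{\min}}\right).
$$

Raising $\epsilon$ to $1/T$ costs only a constant, so by (3) this implies (1) for undirected graphs. On directed graphs, $\beta$ is also the parameter that the greedy construction of [10] controls. Its exploration set is acyclic but need not be independent. For example, if each arm reveals itself and all arms with larger estimated reward, then $\alpha=1$ and the construction keeps all $K$ arms.

**Corollary 3.2 (arm-specific gaps).** Suppose $G$ is strongly observable, and $\Delta_a(x)\ge\underline\Delta_a\in(0,1]$ whenever $a\ne\pi^*(x)$. Let $\beta_k$ be the largest value of $\sum_{a\in I}\underline\Delta_a^{-k}$ over acyclic sets $I$ of the graphs that can occur. Then
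$$
\mathrm{Reg}(T)=O\Big(L\,\Theta(\epsilon)\beta_1+L\sqrt{\Theta(\epsilon)\beta_0\beta_2}+\sqrt{\Theta(\epsilon)\beta_0L\epsilon T}\Big).
$$

**Corollary 3.3 (directed and weakly observable graphs).** Suppose $G$ is independent of $x$ and there is a uniform gap. Put $\kappa(G)=\alpha(G)/\Delta_{\min}+d(G)/\Delta_{\min}^2$. Then
$$
\mathrm{Reg}(T)=O\Big(\epsilon\Delta_{\min}T+\big(\theta(\epsilon)\,\mathbb E[\kappa]+\operatorname{ess\,sup}\kappa\big)L\log T\Big).
$$

This also proves (1) for directed strongly observable graphs whenever $\operatorname{ess\,sup}\alpha=O(\theta(\epsilon)\mathbb E[\alpha])$, for instance when the graph is fixed.

**Optimality.** Theorem 3.1 cannot be improved by more than a constant for any graph or gap vector.

**Theorem 3.2 (lower bound).** Fix an observable graph $G$, gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1/8$ and a number $\Theta\ge1$. Let $m_a$ and $\Gamma$ be as in (2). Let $n=K\Theta/\Delta_2$ and let $N\ge n^{32}$ be an integer. There are a context distribution and a class $\mathcal F$ of $N$ functions, with Bernoulli rewards and $G_t=G$, such that:

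- (a) For every $f^*\in\mathcal F$, we have $m_a(x)\ge m_a$ for all $x$ and $a$. With probability at least $3/4$, $\Delta\le\Delta(x)\le2\Delta$ coordinatewise. Moreover $\Theta(0)\le6\Theta$ and $\inf_\lambda\mathcal C(0,\lambda)\le26\Gamma$.
- (b) For every algorithm and every $T\ge n^3\ln N$, some $f^*\in\mathcal F$ gives $\mathbb E[\mathrm{Reg}(T)]\ge\Gamma\ln N/2000$.

Taking $\delta=1/N$ in Theorem 3.1 shows that the minimax expected regret on this class has order exactly $\Gamma\ln N$ for $n^3\ln N\le T\le N$.

**Offline regression.** Algorithm 1 uses exponential weights. Appendix B replaces them by least squares.

**Theorem 3.3.** Given $T$, Algorithm 2 accesses $\mathcal F$ only through $O(\log^4T)$ least squares fits and through candidate sets. With probability at least $1-\delta$, its regret is at most $O(\log^6T)$ times the bound of Theorem 3.1, with $L$ increased by $O(\log\log(4T))$.

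## 4 Examples

The table evaluates (2) on four graphs. The last column is the corresponding factor in (1), with $\theta\log T$ replaced by $\Theta$.

| Feedback | Order of $\Gamma$ | Factor in (1) |
|---|---|---|
| Bandit | $\Theta\sum_{a\ge2}\Delta_a^{-1}+\big(\Theta K\sum_{a\ge2}\Delta_a^{-2}\big)^{1/2}$ | $\Theta K/\Delta_2$ |
| The best arm reveals all arms | $1/\Delta_2$ | $\Theta\alpha/\Delta_2$ |
| Star with loops and center $c$ | at most $1/\Delta_2+\Theta\Delta_c/\Delta_2^2$ | $\Theta K/\Delta_2$ |
| Arm $c$ reveals all arms, the others reveal none, $K\ge3$ | $1/\Delta_2+\Theta\Delta_c/\Delta_2^2$ | not covered |

In the first row, the optimal weights are $w_a=\psi_\lambda(m_a)$, and it remains to optimize $\lambda$. In the other rows, take $\lambda=\Delta_2$ and put weight $2/\Delta_2^2$ on the revealing arm. The lower estimates follow from $\lambda|w|\ge1/\Delta_2$ and, in the last row, $w_c\ge1/\Delta_2^2$.

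**The sum of inverse gaps is unattainable.** Take bandit feedback, $\Theta=1$, $\Delta_2=1/(8K)$, and all other positive gaps equal to $1/8$. The sum of inverse gaps has order $K$, and the factor in (1) has order $K^2$. The optimal factor is $\Gamma\asymp K^{3/2}$.

Theorem 3.2 applies with $\log N$ and $\log T$ of order $\log K$. So no algorithm guarantees $\theta\sum_a\underline\Delta_a^{-1}$ times a polynomial in $\log|\mathcal F|$ and $\log T$. Informally, the one small gap keeps wrong policies alive for a long time. Throughout that time the learner must keep checking the large-gap arms, since any of them could be best at a new context.

## 5 Conclusion

A covering program determines the optimal gap-dependent regret in terms of the graph, the gaps, the integrated disagreement coefficient and $\log|\mathcal F|$.

Two limitations remain. The lower bound is a worst case over classes of at least polynomial size, so a particular structured class may be easier. Also, the offline variant loses logarithmic factors, and we do not know whether this is necessary.

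## References

1. N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
2. N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: beyond bandits. COLT, 2015.
3. S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. Management Science, 2019.
4. S. Buccapatnam, A. Eryilmaz and N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.
5. H. Chen, Z. Huang, S. Li and C. Zhang. Understanding bandits with graph feedback. arXiv:2105.14260.
6. A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. arXiv:1605.07018.
7. D. Foster, A. Agarwal, M. Dudík, H. Luo and R. Schapire. Practical contextual bandits with regression oracles. arXiv:1803.01088.
8. D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.
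9. D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. arXiv:2010.03104.
10. X. Gong and J. Zhang. Stochastic graph bandit learning with side-observations. arXiv:2308.15107.
11. A. Harutyunyan, T.-N. Le, A. Newman and S. Thomassé. Domination and fractional domination in digraphs. Electronic Journal of Combinatorics 25(3), P3.32, 2018.
12. T. Kocák and A. Carpentier. Online learning with feedback graphs: the true shape of regret. arXiv:2306.02971.
13. M. Langberg and L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
14. T. Marinov, M. Mohri and J. Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. arXiv:2206.10022.
15. H. Qin and C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
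16. D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699.
17. A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.
18. Y. Wen, Y. Han and Z. Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. arXiv:2402.18591.
19. Y. Wu, A. György and C. Szepesvári. Online learning with Gaussian payoffs and side observations. NeurIPS, 2015.
20. M. Zhang, Y. Zhang, O. Vrousgou, H. Luo and P. Mineiro. Practical contextual bandits with feedback graphs. arXiv:2302.08631.

## A Proofs

### A.1 Notations and concentration

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $c$ with probability at most $1/c$.

Let $Y_t\in[0,1]$ be adapted, and let $\bar Y_t$ be its conditional mean given the first $t-1$ rounds. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$:
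$$
\sum_{s\le t}Y_s\le2\sum_{s\le t}\bar Y_s+L,\qquad\sum_{s\le t}\bar Y_s\le2\sum_{s\le t}Y_s+2L.\tag{6}
$$

Define the estimation error
$$
D_t(f)=\max_aq_{p_t}(a)\big(f(x_t,a)-f^*(x_t,a)\big)^2.
$$

**Lemma A.1.** For any algorithm, each of the following holds with probability at least $1-\delta/5$.

- (a) For all $t$, $\mathcal L_t(f^*)\le\min_{\mathcal F}\mathcal L_t+L$. Moreover, every $f\in\mathcal F$ with $\mathcal L_t(f)\le\min_{\mathcal F}\mathcal L_t+L$ has $\sum_{s\le t}D_s(f)\le6L$.
- (b) The exponential weights estimates satisfy $\sum_tD_t(\hat f_t)\le3L$.

*Proof.* Let $X_t(f)$ be the increment of $\mathcal L_t(f)-\mathcal L_t(f^*)$, and let $h_a=f(x_t,a)-f^*(x_t,a)$. Condition on the past, $x_t$, $G_t$ and $a_t$. Hoeffding's lemma and independence across arms give
$$
\mathbb E\,e^{-X_t(f)}\le\exp\Big(-\tfrac12\sum_{b:\,a_t\to b}h_b^2\Big)\le1-\tfrac13h_a^2\,\mathbf 1\{a_t\to a\}\qquad\text{for each }a.
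$$
Averaging over $a_t$ and choosing the best $a$ gives the bound $1-D_t(f)/3$. So $\exp\sum_{s\le t}(D_s(f)/3-X_s(f))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/5$,
$$
\tfrac13\sum_{s\le t}D_s(f)\le\mathcal L_t(f)-\mathcal L_t(f^*)+L\qquad\text{for all }f,t.
$$
This proves (a).

For (b), let $W_t=|\mathcal F|^{-1}\sum_fe^{\mathcal L_t(f^*)-\mathcal L_t(f)}$, so that $W_t\ge1/|\mathcal F|$. We have $W_t/W_{t-1}=\sum_f\mu_t(f)e^{-X_t(f)}$. Since $D_t$ is convex, this ratio has conditional mean at most $1-D_t(\hat f_t)/3$. Apply Ville's inequality to $W_t\exp(\sum_{s\le t}D_s(\hat f_s)/3)$. ∎

### A.2 Stability of the two programs

**Lemma A.2.** Suppose $s\ge0$ and $|g'_a-g_a|\le m_a(g)/4+s$ for all $a$. Then
$$
|\Delta_a(g')-\Delta_a(g)|\le\tfrac12\Delta_a(g)+2s,\qquad|m_a(g')-m_a(g)|\le\tfrac12m_a(g)+2s.
$$
If $s=0$ and $g$ has a unique best arm, it is also the unique best arm of $g'$.

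*Proof.* First let $s=0$, and let $b$ be a best arm of $g$. For $a\ne b$ we have $m_b(g)\le m_a(g)=\Delta_a(g)$. So $g'_b-g'_a$ lies between $\Delta_a(g)/2$ and $3\Delta_a(g)/2$. The margin of $b$ is the least of these differences, and all claims follow.

In general, $g'$ is within sup-distance $s$ of a vector that satisfies the hypothesis with $s=0$. Gaps and margins are $2$-Lipschitz in this distance. ∎

**Proof of Lemma 3.1.** Write $m_a=m_a(g)$ and $U=U_\gamma(g,G)$. Since $q_p\ge q_{p^1}/2$,
$$
|g_a-g_a^*|\le\sqrt{2E(m_a+\xi)}\le\frac{m_a+\xi}{10}+5E.
$$
So Lemma A.2 applies to the pair $g,g^*$ with $s=\xi/10+5E$.

(a) We get $\langle p,\Delta(g^*)\rangle\le\frac32\langle p,\Delta(g)\rangle+2s\le U+v+10E$. The left side is at most $1$, so $U$ may be replaced by $u$.

(b) If $\zeta>0$, then $v=\lambda$. If $\zeta=0$, all margins of $g$ are positive, so $g$ has a unique best arm. At least one of $g',g^*$, call it $g''$, does not have this arm as its unique best arm. By Lemma A.2, $|g''_a-g_a|>m_a/4$ for some $a$. Since $q_p\ge q_{p^2}/2$,
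$$
\lambda/32\le\|g''-g\|^2\le2E+2\|g'-g^*\|^2.
$$

(c) We may assume $u<\lambda$, so $\xi\le U<\lambda$. The constraint on $p^1$ gives $m_a+\xi\ge1/\gamma\ge4\lambda$, and hence $m_a\ge\frac34(m_a+\xi)$. Therefore
$$
\gamma q_{p^1}(a)m_a^2\ge\tfrac9{16}(m_a+\xi)\ge\lambda.
$$
Thus $p^1\in P(0)$ and $v\le u$.

(d) Let $(p',\xi')$ attain $U^*=U_{\gamma_*}(g^*,G)$. By Lemma A.2, $m_a(g^*)+\xi'\le2(m_a+s+\xi'/2)$. So $(p',s+\xi'/2)$ is feasible for $U$. The same lemma gives $\Delta_a(g)\le2\Delta_a(g^*)+4s$. Hence
$$
U\le2U^*+5s\le2U^*+U/2+25E,
$$
and we rearrange.

(e) Put $r=\lambda/\lambda_*$ and $V^*=V_{\gamma_*,\lambda_*}(g^*,G)$. Since $v\le\lambda$, we may assume that $u<\lambda$, $rV^*<\lambda/4$ and $E<\lambda/128$. We use these three conditions in turn.

The first gives $\xi\le U<\lambda$. So $p^1\in P(\lambda)$, and $\zeta\le\lambda$.

The second gives $V^*<\lambda_*$, so the program defining $V^*$ is feasible with its $\zeta$ equal to zero. Mix its minimizer, with weight $r$, with the best arm of $g^*$. The resulting $p'$ satisfies
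$$
\langle p',\Delta(g^*)\rangle=rV^*,\qquad\gamma_*q_{p'}(a)m_a(g^*)^2\ge\lambda.
$$

The third, together with the constraint on $p^2$, gives $|g_a-g_a^*|\le(m_a+\zeta)/8$. Lemma A.2 with $s=\zeta/8$ yields
$$
m_a(g^*)\le2(m_a+\zeta/2),\qquad\langle p',\Delta(g)\rangle\le2rV^*+\zeta/2\le\lambda.
$$
So $p'\in P(\zeta/2)$. Minimality forces $\zeta=0$, and then $v\le2rV^*$. ∎

### A.3 Gap-dependent upper bound

**Proof of Proposition 3.1.** Let $\gamma_t,\lambda_t$ be the parameters used in round $t$, and let $E_t=\gamma_tD_t(\hat f_t)$. Let $\gamma_c$ be the power of two in $[4\gamma_*,8\gamma_*)$, and call its epoch *critical*.

Put $r_t=\min\{1,\lambda_t/\lambda_*\}$ in the critical epoch and $r_t=0$ otherwise. This number is determined before round $t$. Define $R_t=\sum_{s\le t}r_s$, $M=5166\gamma_cL/\lambda_*$ and
$$
Y_t=r_t\,\phi(x_t,G_t)\,\mathbf 1\{\rho(x_t)\le1,\ \rho(x_t)R_{t-1}\le M\}\in[0,2].
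$$

We work on the event that the following hold:

- both parts of Lemma A.1;
- the first inequality of (6), for $Y_t/2$ and for $\Delta_{a_t}(x_t)$;
- the second inequality of (6), for $r_t\mathbf 1\{\pi_f(x_t)\ne\pi^*(x_t)\}$ and every $f\in\mathcal F$.

For $\Delta_{a_t}(x_t)$ we also condition on $(x_t,G_t)$, so that its mean is $\langle p_t,\Delta(x_t)\rangle$. The event has probability at least $1-\delta$. On it, $f^*\in\mathcal F_t$ for all $t$, so only exploration rounds incur regret.

**Step 1: the cost of an epoch.** Consider any initial segment of an epoch with parameter $\gamma$. The stopping rule gives $\sum u_t\le1001\gamma L$.

By Lemma 3.1(c), $\lambda$ can decrease only when it exceeds $1/(4\gamma)$. It then falls by a factor of at most $e^{1/2}$. Thus $\lambda\ge1/(7\gamma)$ throughout. Summing the logarithm of the update gives
$$
\sum v_t\le2\sum u_t+2\ln(7\gamma)\le2006\gamma L.
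$$
Also $\sum E_t\le3\gamma L$. By Lemma 3.1(a),
$$
\sum\langle p_t,\Delta(x_t)\rangle\le3037\gamma L.\tag{7}
$$

**Step 2: the disagreement region shrinks.** Let $t$ lie in the critical epoch and let $f\in\mathcal F_t$. Every earlier round in which $\pi_f$ and $\pi^*$ disagreed was an exploration round. By Lemma 3.1(b), Step 1 and Lemma A.1,
$$
\lambda_*\sum_{s<t}r_s\mathbf 1\{\pi_f(x_s)\ne\pi^*(x_s)\}\le(2006+64\cdot3+64\cdot6)\gamma_cL=2582\gamma_cL.
$$
By (6), $\mathrm{dist}(f)R_{t-1}\le M$. So $Y_t=r_t\phi(x_t,G_t)$ in every exploration round of the critical epoch.

For fixed $\rho\le1$, the sum $\sum_{t\le T}r_t\mathbf 1\{\rho R_{t-1}\le M\}$ is at most $\min\{T,(M+1)/\rho\}$. Since $M+1\le5\cdot10^4\gamma_*L/\lambda_*$, condition (5) gives $\sum_{t\le T}\bar Y_t\le\gamma_*L/2$. By (6),
$$
\sum_{t\le T}Y_t\le\gamma_*L+2L\le\gamma_cL.\tag{8}
$$

**Step 3: the critical epoch does not end by round $T$.** All sums here run over the exploration rounds in an initial segment of that epoch. Consider the potential
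$$
\Phi_t=\min\{\ln(\lambda_t/\lambda_*),-1\}.
$$
It starts at its largest possible value. We evaluate its increments before any reset of $\lambda$.

- If $\lambda_t\le e^{-2}\lambda_*$, the increment equals $u_t-v_t/2$.
- If $e^{-2}\lambda_*<\lambda_t\le\lambda_*$, the increment is at least $-v_t/2$.
- If $\lambda_t>\lambda_*$, the increment is zero.

The increments sum to at most zero. With Lemma 3.1(e), this gives
$$
\sum_{\lambda_t\le e^{-2}\lambda_*}u_t\le\frac12\sum_{\lambda_t\le\lambda_*}v_t\le\sum\Big(\frac{u_t}2+2Y_t+64E_t\Big).
$$
When $\lambda_t>e^{-2}\lambda_*$ we have $r_t\ge e^{-2}$. In those rounds, Lemma 3.1(d) and $u_t\le1$ give $u_t\le30Y_t+50E_t$. Adding the two bounds, rearranging and using (8),
$$
\sum u_t\le64\sum Y_t+228\sum E_t\le748\gamma_cL<1000\gamma_cL.
$$
So no later epoch begins.

The parameters of all epochs that occur sum to less than $16\gamma_*$. By (7) and (6),
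$$
\mathrm{Reg}(T)\le2\cdot16\cdot3037\gamma_*L+L\le10^5\gamma_*L.\qquad∎
$$

**Proof of Theorem 3.1.** Fix $\epsilon$, $\lambda$ and an allocation $w$ that attain the infimum within a factor of two. These choices are deterministic. Set $\lambda_*=\lambda$ and
$$
\gamma_*=\max\left\{\lambda\operatorname{ess\,sup}|w|,\ \ \frac{\lambda\epsilon T}L,\ \ 2\cdot10^5\,\mathbb E\frac{\langle w,\Delta(x)\rangle}{\rho(x)\vee\epsilon}\right\}.
$$
Then $\gamma_*\ge1$, since $\lambda|w|\ge1/m_a(x)$.

Put mass $\lambda w_b/\gamma_*$ on each arm $b$, and the remaining mass on the best arm. This distribution satisfies
$$
\gamma_*q_p(a)\ge\frac{\lambda}{m_a(x)^2}+\frac1{m_a(x)},
$$
and its cost is $c=\lambda\langle w,\Delta(x)\rangle/\gamma_*$. Hence $U_{\gamma_*}\le c$. Also $V_{\gamma_*,\lambda}\le c$: the distribution lies in $P(0)$ if $c\le\lambda$, and the claim is trivial otherwise.

So $\phi\le2c$. The minimum in (5) is at most $1/(\lambda(\rho\vee\epsilon))$. Thus (5) holds, and Proposition 3.1 applies. ∎

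### A.4 Incorporating graph parameters

Fix a context and a strongly observable graph. Scan the arms with self-loops in order of increasing margin. Keep each arm that is not revealed by an arm already kept. The kept arms form an acyclic set, because no edge runs from an earlier one to a later one.

Add the best and second-best arms, and call the result $S$. These two arms have the smallest margin, and together they reveal every strongly observable arm without a loop. So $|S|\le3\beta(G)$, and every arm $a$ has an in-neighbor $b\in S$ with $m_b\le m_a$. In the distributions below, unassigned mass goes to the best arm.

**Proof of Corollary 3.1.** Take $\xi=|S|/\gamma$ and $p_b=1/(\gamma(m_b+\xi))$ on $S$. This gives $U_\gamma\le2|S|/\gamma$.

With $\lambda_*=1/\gamma_*$ we get $\phi\le7\beta(G)/\gamma_*$. So (5) holds for some $\gamma_*=O(1+\sqrt{\mathbb E[\beta]T/L})$. Together with $\mathrm{Reg}(T)\le T$, this gives the first bound.

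Under a uniform gap we also have $V_{\gamma,\Delta_{\min}}\le|S|/\gamma$. This is trivial if $|S|\ge\gamma\Delta_{\min}$. Otherwise take $p_b=1/(\gamma m_b)$ on $S$. So with $\lambda_*=\Delta_{\min}$ we have $\phi\le9\beta(G)/\gamma_*$, and (5) holds for
$$
\gamma_*=\frac{\epsilon\Delta_{\min}T}L+\frac{9\cdot10^5\,\Theta(\epsilon)\mathbb E[\beta]}{\Delta_{\min}}.\qquad∎
$$

**Proof of Corollary 3.2.** Take $w_b=\psi_\lambda(m_b)$ on $S$. The best arm has the same margin as the second-best, so $\sum_{b\in S}m_b^{-k}\le3\beta_k$. Hence
$$
\lambda|w|\le3(\lambda\beta_2+\beta_1),\qquad\langle w,\Delta(x)\rangle\le3(\beta_1+\beta_0/\lambda).
$$
Write $\Theta=\Theta(\epsilon)$. Theorem 3.1 gives
$$
\mathrm{Reg}(T)=O\big(L\Theta\beta_1+\lambda(\epsilon T+L\beta_2)+L\Theta\beta_0/\lambda\big).
$$
Choose $\lambda$ to balance the last two terms. If that value exceeds $1$, take $\lambda=1$ and use $\beta_0\le\beta_1$. ∎

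**Proof of Corollary 3.3.** We use the following theorem of [11]. The vertices of any digraph $H$ can be given nonnegative weights, of total at most $2\alpha(H)$, so that each vertex together with its in-neighbors has weight at least $1$.

We may assume $\epsilon,\Delta_{\min}\ge1/T$. Put $h=\ln(e/\Delta_{\min})$ and $\lambda=h\Delta_{\min}\le1$. Build $w$ as the sum of three parts.

- For each $j\ge0$, take the arms with self-loops and margins in $[2^j\Delta_{\min},2^{j+1}\Delta_{\min})$. Apply the theorem to the subgraph they induce, and multiply the weights by $\psi_\lambda(2^j\Delta_{\min})$.
- Give the best and second-best arms weight $\psi_\lambda(m)$, where $m$ is their common margin.
- Give weight $2/\Delta_{\min}^2$ to each of $d(G)$ arms that reveal all arms that are not strongly observable.

This is an allocation. There are $O(h)$ values of $j$, and summing over them gives
$$
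\lambda|w|=O(h\kappa),\qquad\langle w,\Delta(x)\rangle=O\left(\frac\alpha{\Delta_{\min}}+\frac{\alpha h}\lambda+\frac d{\Delta_{\min}^2}\right)=O(\kappa).
$$
Apply Theorem 3.1 with $\epsilon/h$ in place of $\epsilon$. By (3),
$$
\Theta(\epsilon/h)\le\Theta(\epsilon)+h\,\mathbb P(\rho\le\epsilon)/\epsilon=O(\theta(\epsilon)\log T).\qquad∎
$$

### A.5 Optimality

**Proof of Theorem 3.2.**

**Step 1: a dual solution.** Let $\Gamma'(\lambda)$ and $\Gamma''(\lambda)$ be the values of (2) with demands $1/m_a^2$ and $1/(\lambda m_a)$, respectively. Both are continuous in $\lambda$. The first is nondecreasing. The second is nonincreasing, as the substitution $w\mapsto\lambda w$ shows.

We have $\Gamma'\le\Gamma''$ at $\lambda=\Delta_2$ and $\Gamma'\ge\Gamma''$ at $\lambda=\Delta_K$. Fix $\lambda\in[\Delta_2,\Delta_K]$ at which they share a value $\gamma$. Monotonicity gives $\gamma\le\Gamma$. The sum $w$ of the two minimizers is feasible for (2) with value $2\gamma$, so $\Gamma\le2\gamma$. Also,
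$$
8\le1/\Delta_2\le\gamma\le K\Theta/(4\Delta_2^2).
$$
The lower estimate comes from $\Gamma''$. The upper one comes from using weights $\Delta_2^{-2}$ in $\Gamma'$.

Put $c_b=\lambda/\Theta+\Delta_b$. The two programs have the same dual feasible set,
$$
\Big\{\eta\ge0:\ \sum_{a:\,b\to a}\eta_a\le\Theta c_b\ \ \forall b\Big\}.
$$
Let $\eta$ be the average of the two dual optima. By weak and strong duality, both $\sum_a\eta_a/m_a^2$ and $\sum_a\eta_a/(\lambda m_a)$ lie in $[\gamma/2,\gamma]$. Set $\nu_a=\eta_a/(4\Theta\gamma m_a^2)$ for $1\le a\le K$. Then
$$
\frac1{8\Theta}\le\sum_a\nu_a\le\frac1{4\Theta},\qquad\frac\lambda{8\Theta}\le\sum_a\nu_am_a\le\frac\lambda{4\Theta},\qquad\sum_{a:\,b\to a}\nu_am_a^2\le\frac{c_b}{4\gamma}.\tag{9}
$$
Let $\nu_0=1-\sum_a\nu_a\ge3/4$.

**Step 2: the class.** Define a base vector by
$$
g^0_1=\tfrac12,\qquad g^0_2=\tfrac12-\Delta_2,\qquad g^0_b=\tfrac12-2\Delta_b\quad(b\ge3).
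$$
For $a\ge2$, obtain $g^a$ by raising coordinate $a$ to $\frac12+\Delta_a$. Obtain $g^1$ by lowering coordinate $1$ to $\frac12-2\Delta_2$.

Arm $1$ is best only in $g^0$. In every one of these vectors, each arm $b$ has margin at least $m_b$. For $a\ge1$ and all $b$, the definitions give
$$
|g^a_a-g^0_a|\le3m_a,\qquad m_a-\Delta_b\le\Delta_b(g^a)\le m_a+2\Delta_b,\qquad\Delta_b\le\Delta_b(g^0)\le2\Delta_b.
$$

Let $\mathrm{KL}(k,b)$ be the divergence of the feedback of arm $b$ under $g^k$ from its feedback under $g^0$. The coordinates of $g^0$ lie in $[\frac14,\frac12]$, so the chi-square bound gives $\mathrm{KL}(a,b)\le48m_a^2\mathbf 1\{b\to a\}\le1$. With (9), we obtain
$$
\frac{c_b}8\le\sum_{k=0}^K\nu_k\Delta_b(g^k)\le2c_b,\qquad\sum_{k=0}^K\nu_k\mathrm{KL}(k,b)\le\frac{12c_b}\gamma.\tag{10}
$$

A context is a vector $x=(x^1,\dots,x^N)$ of independent draws from $\nu$. Set $f_i(x,\cdot)=g^{x^i}$ for $1\le i\le N$.

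The policies of $f_i$ and $f_j$ disagree whenever exactly one of $x^i,x^j$ is zero. For $i\neq j$ this has probability $2\nu_0(1-\nu_0)\ge1/(6\Theta)$. Hence $\rho\ge1/(6\Theta)$ and $\Theta(0)\le6\Theta$. The constant map $w$ is an allocation, so (10) gives
$$
\mathcal C(0,\lambda)\le\lambda|w|+12\Theta\sum_bw_bc_b\le26\gamma.
$$
This proves (a).

**Step 3: decoupling the action from the true function.** Let $Q$ be the law of the interaction when the reward means are $g^0$ at every context. Let $\ell_i(t)$ be the likelihood ratio of the first $t$ rounds under $f_i$ against $Q$. Let $\tau_i$ be the first $t$ with $\ell_i(t)\ge\sqrt N$. Draw $I$ uniformly from $\{1,\dots,N\}$ and take $f^*=f_I$.

We claim that every function $h(k,b)\in[0,1]$ satisfies
$$
\left|\mathbb E\left[\mathbf 1\{t\le\tau_I\}\Big(h(x_t^I,a_t)-\sum_k\nu_kh(k,a_t)\Big)\right]\right|\le e_N:=\frac{\sqrt{K+1}}{N^{1/4}}.\tag{11}
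$$
To see this, put $\omega_i=\ell_i(t-1)\mathbf 1\{t\le\tau_i\}/N$. These weights are independent of $x_t$, are at most $N^{-1/2}$, and satisfy $\mathbb E_Q\sum_i\omega_i\le1$. After a change of measure, the left side of (11) is at most
$$
\sum_k\mathbb E_Q\Big|\sum_i\omega_i\big(\mathbf 1\{x_t^i=k\}-\nu_k\big)\Big|\le\sum_k\Big(\nu_k\,\mathbb E_Q\sum_i\omega_i^2\Big)^{1/2}\le e_N.
$$

**Step 4: information costs regret.** Let $T_0=\lceil\Theta\gamma\ln N/\lambda\rceil\le n^3\ln N$. Since $n\ge16$ and $N\ge n^{32}$, we have $\ln N\ge88$ and $e_NT_0\le N^{-1/8}\ln N\le0.01$.

Put $\sigma=\min\{\tau_I,T_0\}$ and $H=\mathbb E\sum_{t\le\sigma}c_{a_t}$. Apply (11) to $\Delta_b(g^k)$ and to $\mathrm{KL}(k,b)$, and use (10). This gives
$$
\mathbb E[\mathrm{Reg}(T)]\ge\frac H8-0.01,\qquad\mathbb E\ln\ell_I(\sigma)\le\frac{12H}\gamma+0.01.
$$
On the other hand, $\ln\ell\ge-1/\ell$ and $\mathbb E[1/\ell_I(\sigma)]=1$. So
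$$
\mathbb E\ln\ell_I(\sigma)\ge\tfrac12\,\mathbb P(\tau_I\le T_0)\ln N-1.
$$

If $\mathbb P(\tau_I\le T_0)\ge1/2$, these inequalities give $H\ge\gamma\ln N/96$. Otherwise $H\ge T_0\lambda/(2\Theta)\ge\gamma\ln N/2$. In both cases, the regret averaged over $I$ is at least
$$
\frac{\gamma\ln N}{768}-0.01\ge\frac{\gamma\ln N}{1000}\ge\frac{\Gamma\ln N}{2000}.\qquad∎
$$

## B Additional Algorithm

Let $J=\lceil\log_2(32T)\rceil$ and $L'=\ln(5|\mathcal F|J^2/\delta)$. Let $C_1$ be a sufficiently large universal constant.

> **Algorithm 2.** For $\gamma=1,2,4,\dots$ and, for each $\gamma$, for $\lambda=1,\frac12,\dots,\frac1\gamma$, run the following *trial*. Halt after $T$ rounds in total.
>
> 1. Divide the trial into blocks $j=0,1,\dots$ of lengths $n_j=2^{\lfloor j/J\rfloor}$.
> 2. At the start of each block, compute the least squares fit in $\mathcal F$ on all data so far. Shrink the confidence set as in (4), with $L'$ in place of $L$.
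> 3. Throughout the block, choose actions as in Algorithm 1, keeping the fit, the confidence set, $\gamma$ and $\lambda$ fixed.
> 4. End the trial as soon as its sum of $u_t+v_t$ reaches $B=C_1J^3\gamma L'$.

No trial with $\gamma\ge T$ can end early. So $\gamma<2T$ always, there are at most $J^2$ trials, and each has $O(J^2)$ blocks.

An offline fit is accurate under the previous design rather than under its own. In the spirit of [15, 16], we show that the error contracts from block to block at each context. For a fixed true vector $g^*$ with margins $m^*_a$, define
$$
s(g)=\max_a\big(|g_a-g^*_a|-m^*_a/4\big)_+.
$$

**Lemma B.1.** Run $\mathrm{Design}(g,G,\gamma,\lambda)$ with $1/\gamma\le\lambda\le1$. Put $s=s(g)$, $U^*=U_{\gamma/4}(g^*,G)$ and $V^*=V_{\gamma/4,\lambda}(g^*,G)$. For $g'\in[0,1]^K$, let $E=\gamma\max_aq_p(a)(g'_a-g^*_a)^2$.

- (a) $\langle p,\Delta(g^*)\rangle\le u+v+4s$, and $u\le U_\gamma(g,G)\le\frac32U^*+4s$.
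- (b) $s(g')\le s/4+\min\{u,U^*\}+16E$.
- (c) If $E\le\lambda/128$, then $|g'_a-g^*_a|\le\frac3{16}m_a^*+s/4+\zeta/8$ for all $a$.
- (d) If $V^*\le\lambda/3$ and $s\le\lambda/4$, then $\zeta\le2s$ and every $m_a^*\ge1/\gamma$. If also $s=0$, then $v\le\frac32V^*$.

*Proof.* Apply Lemma A.2 with $g^*$ as the base vector. It gives $m_a(g)\le\frac32m_a^*+2s$ and $m_a^*\le2m_a(g)+4s$, and the same inequalities for gaps.

(a) The first claim follows from the inequality for gaps, because its left side is at most $1$. If $(p',\xi')$ attains $U^*$, then $(p',2s+\xi'/2)$ is feasible for $U_\gamma(g,G)$. This gives the second claim.

(b) We have
$$
|g'_a-g^*_a|\le\sqrt{2E(m_a(g)+\xi)}\le\frac{m_a(g)+\xi}{32}+16E.
$$
So $s(g')\le s/16+\xi/32+16E$. Now use $\xi\le U_\gamma(g,G)$, part (a), and $s(g')\le1$.

(c) The constraint on $p^2$ gives $|g'_a-g^*_a|\le(m_a(g)+\zeta)/8$.

(d) The minimizer $p'$ for $V^*$ satisfies $(\gamma/4)q_{p'}(a)(m_a^*)^2\ge\lambda\ge1/\gamma$, which bounds the margins. It also satisfies $\langle p',\Delta(g)\rangle\le\frac32V^*+2s\le\lambda$. Since $m^*_a\le2(m_a(g)+2s)$, it lies in $P(2s)$. ∎

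**Proof of Theorem 3.3.** Fix a trial. Let $\Omega_j$ be the set of pairs $(x,G)$ at which block $j$ would explore. These sets decrease with $j$.

On $\Omega_j$, let $s_j,u_j,v_j,\zeta_j,E_j$ be the quantities of Lemma B.1, with $g$ the fit of block $j$ and $g'$ the fit of block $j+1$. Let $D_j(f)$ be the estimation error of $f$ under the design of block $j$. Set all these functions to zero outside $\Omega_j$. A bar denotes expectation over a fresh $(x,G)$.

Let $n'_j$ be the number of rounds actually played in block $j$. For any sequence of functions $h_j$, write
$$
[h]=\sum_jn'_j\,\mathbb E_{x,G}[h_j\mathbf 1_{\Omega_j}].
$$

We use Lemma A.1(a) and (6) with $L'$ in place of $L$. We apply (6) to each $D_t(f)$, to $(u_t+v_t)/2$ in each trial in both directions, and to the regret. The total failure probability is at most $(2|\mathcal F|+2J^2+1)e^{-L'}\le\delta$.

On the resulting event, $f^*$ stays in the confidence set and $[u+v]=O(B)$. Moreover, for every $f$ in the confidence set of block $j+1$,
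$$
n_j\bar E_j\le14\gamma L',\qquad n_j\bar D_j(f)\le14L'.\tag{12}
$$
In Steps 1–3, the implied constants do not depend on $C_1$ or on the constant $C_2$ introduced below.

**Step 1: the cost of a trial.** Sum Lemma B.1(b), using $n_{j+1}\le2n_j$ and (12). This gives
$$
[s]\le4\min\{[u],[U^*]\}+O(J^2\gamma L').\tag{13}
$$
By Lemma B.1(a), the conditional expected regrets in the trial sum to $O(B)$.

**Step 2: two pointwise inequalities.** Let $j\ge J$ and $(x,G)\in\Omega_j$. Let $i$ range over $j-J,\dots,j-1$. We claim that
$$
v_j\le3V^*+\sum_i(4s_i+128E_i),\tag{14}
$$
$$
\lambda\mathbf 1\{\pi_f(x)\ne\pi^*(x)\}\le v_j+\sum_i(v_i+128E_i)+128\gamma D_j(f).\tag{15}
$$
In each case we may assume that the right side is below $\lambda$.

For (14), Lemma B.1(c) and (d) give $s_{i+1}\le(s_i/2-1/(16\gamma))_+$ for each $i$. Since $2^{-J}\le1/(16\gamma)$, we get $s_j=0$. Then $v_j\le\frac32V^*$.

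For (15), $\zeta_j$ and all the $\zeta_i$ vanish. Lemma B.1(c) then gives $s_j\le4^{-J}\le1/(8\gamma)$. Since $\zeta_j=0$, the fit $g$ of block $j$ has $m_a(g)\ge1/\gamma$. Combined with $m_a(g)\le\frac32m^*_a+2s_j$, this gives $m_a(g)\le2m_a^*$. Hence $\gamma q_p(a)(m_a^*)^2\ge\lambda/8$ for all $a$. If $\pi_f(x)\ne\pi^*(x)$, Lemma A.2 provides an arm with $|f(x,a)-g^*_a|>m_a^*/4$. Then $128\gamma D_j(f)\ge\lambda$, which proves (15).

**Step 3: a trial that does not end early.** Fix $\epsilon$, $\lambda_*$ and an allocation $w$ at price $\lambda_*$. Let $\mathcal C\ge1$ be its cost in Definition 2.4. For a large constant $C_2$, let $\gamma$ be the least power of two above
$$
C_2J^2\big(\mathcal C+\lambda_*\epsilon T/L'\big).
$$
Let $\lambda$ be the largest grid value not exceeding $\max\{\lambda_*,1/\gamma\}$. Then $\lambda\ge\lambda_*/2$.

Put mass $4\lambda_*w_b/\gamma$ on each arm $b$, and the rest on the best arm. This distribution satisfies
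$$
(\gamma/4)\,q_p(a)\ge\frac{\lambda_*}{(m_a^*)^2}+\frac1{m_a^*}.
$$
Hence $m_a^*\ge4/\gamma$ and $(\gamma/4)q_p(a)(m_a^*)^2\ge\lambda$. So both $U^*$ and $V^*$ are at most $c=4\lambda_*\langle w,\Delta(x)\rangle/\gamma$.

Suppose the trial $(\gamma,\lambda)$ is reached, and let $f$ be in the confidence set of its block $j$. Every disagreement of $\pi_f$ with $\pi^*$ lies in $\Omega_j$. For $j>J$, take expectations in (15) for block $j-1$. The blocks involved have length at least $n_j/4$, so (12) and $[v]=O(B)$ give
$$
\lambda\,\mathrm{dist}(f)=O(B/n_j).
$$
For $j\le J$ this bound is trivial.

Thus $(x,G)\in\Omega_j$ implies $n_j=O(B/(\lambda_*\rho(x)))$. Each block length occurs $J$ times, and $\lambda_*\epsilon T\le B$. Therefore
$$
\sum_jn'_j\mathbf 1_{\Omega_j}=O\left(\frac{JB}{\lambda_*(\rho\vee\epsilon)}\right),\qquad[c]=O\left(\frac{JB\,\mathcal C}\gamma\right)=O\left(\frac B{C_2J}\right).
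$$
The first $J$ blocks contribute at most $J$ to $[v]$. Lemma B.1(a) and (12)–(14) now give
$$
[u+v]=O\big(J[c]+J^3\gamma L'\big)=O(B/C_2+B/C_1).
$$
By (6), the realized sum of $u_t+v_t$ is at most $2[u+v]+2L'$. This is less than $B$ when $C_1$ and $C_2$ are large. So no later trial begins.

**Step 4: summing over trials.** There are at most $J$ trials for each value of $\gamma$. Step 1 and (6) give
$$
\mathrm{Reg}(T)=O(J^4\gamma L')=O\big(J^6(L'\mathcal C+\lambda_*\epsilon T)\big).
$$
Choosing $\epsilon$, $\lambda_*$ and $w$ within a factor of two of the infimum completes the proof. ∎
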